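# Optimality of H²-regularity for contact problems with constant coefficients, and sharp penetration bounds for path-following

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider frictionless contact on a three-dimensional domain with a flat contact surface, smooth data and a constant positive definite elasticity tensor. The displacement may have any number $n\ge3$ of components. It is known to be locally in $H^2$, hence in $C^{1/2}$, with contact pressure in $L^4$. We show that none of these exponents can be improved in this class: for every $\kappa\in(\frac12,1)$ there is a tensor, with $n$ large and depending on $\kappa$, for which the gap scales like $|x|^\kappa$ and the pressure like $|x|^{\kappa-1}$. If contact stays away from the edge of the contact surface, the regularized problems with parameter $\gamma$ have penetration $O(\gamma^{-1/2})$, and the examples show that no better order holds for all tensors. For isotropic bodies the penetration is $O(\gamma^{-1})$, and a constant multiplier shift gives feasibility for large $\gamma$. In the examples no bounded shift does.

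*MSC:* 74M15; 35J88; 35B65; 49M37

*Keywords:* Signorini problem; Elliptic systems; Regularity of multipliers; Path-following; Maximum principle

## 1. Introduction

Path-following methods replace the non-penetration condition of a contact problem by a penalty term with parameter $\gamma$ and shift $\hat\lambda$. For scalar obstacle problems, a large shift makes the regularized solutions feasible [7,8]. Stadler [12] carried path-following over to linear elasticity and left the feasible variant aside, because it rests on a maximum principle. His treatment of the multiplier relies instead on Kinderlehrer's $H^2$-estimate [9], which needs only coercivity. We ask how much regularity and feasibility survive when coercivity is all that is available.

Much more than $H^2$ is known under structural assumptions. Solutions are $C^{1,\alpha}$ in the plane [9], for diagonal systems [2] and for isotropic bodies [11]. In the isotropic case with a flat contact surface they are $C^{1,1/2}$ [1,10]. The arguments of [10,11] reduce the problem to a scalar one governed by the half-Laplacian. For the related minimizers of anisotropic interaction energies, $L^2$-densities are obtained in [3]. We know of no published result that decides whether $H^2$ can be improved for general constant coefficients.

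Our main result is that it cannot, already with three independent variables. The coefficients are constant, the contact surface is flat and the data are smooth, so the singularity is produced by the constraint alone. The examples also determine the worst-case maximum-norm order of path-following. They need many displacement components, that is, they are elastic bodies in a high-dimensional space whose displacement depends on three coordinates. We make no claim of optimality for anisotropic bodies with exactly three components.

The construction is a self-similar network of small contact patches, which interact only when they are aligned in certain directions. One classical ingredient is Willis's observation that Hertz's pressure distribution has a quadratic potential for every anisotropic half-space [13]; see also [6].

Section 2 states the problem and the main theorem, and Section 3 treats the regularized problems. The network is built in Section 4 and analyzed in Section 5. Two lemmas are proved in the appendices.

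## 2. Problem statement

Let $\Omega\subset\{x_3<0\}\subset\mathbb R^3$ be a smooth bounded domain that coincides with the half-space near a closed disc $\overline\Sigma\subset\{x_3=0\}$ centered at the origin. The contact surface $\Gamma_c$ is a smaller concentric open disc. Put $\Gamma_n=\Sigma\setminus\overline{\Gamma_c}$ and $\Gamma_d=\partial\Omega\setminus\overline\Sigma$. For $n\ge3$ let
$$\mathbf Y=\{\boldsymbol y\in H^1(\Omega)^n:\boldsymbol y=0\text{ on }\Gamma_d\},\qquad \tau_N\boldsymbol y=y_3|_{\Gamma_c}.$$
The strain $\boldsymbol\epsilon(\boldsymbol y)$ is the $n\times n$ matrix $\frac12(\partial_iy_j+\partial_jy_i)$, where $\partial_i=0$ for $i>3$. An *elasticity tensor* is a constant, symmetric, positive definite map $\mathbb C$ on symmetric $n\times n$ matrices. For $n=3$ this is ordinary elasticity. For $n>3$ it describes the body $\Omega\times\mathbb R^{n-3}$. Set
$$a(\boldsymbol y,\boldsymbol z)=\int_\Omega\mathbb C\boldsymbol\epsilon(\boldsymbol y):\boldsymbol\epsilon(\boldsymbol z),\qquad \mathcal L(\boldsymbol z)=\int_\Omega\boldsymbol f\cdot\boldsymbol z+\int_{\Gamma_n}\boldsymbol t\cdot\boldsymbol z .$$
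The loads $\boldsymbol f,\boldsymbol t$ and the initial gap $d\ge0$ are always smooth up to the boundary. By Korn's inequality, the problem
$$\min\ \tfrac12a(\boldsymbol y,\boldsymbol y)-\mathcal L(\boldsymbol y)\quad\text{over }\boldsymbol y\in\mathbf Y\text{ with }\tau_N\boldsymbol y\le d\tag{P}$$
has a unique solution $\bar{\boldsymbol y}$. Together with the contact pressure $\bar\lambda$, it is characterized by
$$a(\bar{\boldsymbol y},\boldsymbol z)-\mathcal L(\boldsymbol z)+\langle\bar\lambda,\tau_N\boldsymbol z\rangle=0\ \ (\boldsymbol z\in\mathbf Y),\qquad u:=d-\tau_N\bar{\boldsymbol y}\ge0,\quad\bar\lambda\ge0,\quad\langle\bar\lambda,u\rangle=0.\tag{1}$$

Tangential difference quotients show that $\bar{\boldsymbol y}\in H^2$ near every compact subset of $\Gamma_c$ [9]. Hence $\bar{\boldsymbol y}\in C^{1/2}$ there, and $\bar\lambda\in H^{1/2}_{\rm loc}(\Gamma_c)\subset L^4_{\rm loc}(\Gamma_c)$. We will use the condition
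$$u\text{ is bounded below by a positive constant near }\partial\Gamma_c.\tag{A}$$

**Theorem 1.** *For every $\kappa\in(\frac12,1)$ there are $n$, an elasticity tensor, smooth data and $q>1$ such that (A) holds, $\bar\lambda\ne0$, and*
$$u(x/q)=q^{-\kappa}u(x),\qquad\bar\lambda(x/q)=q^{1-\kappa}\bar\lambda(x)\qquad\text{a.e. on }\Gamma_c.$$
*In every neighborhood of the origin, $\bar\lambda\notin L^{2/(1-\kappa)}$, $\bar{\boldsymbol y}\notin H^{\kappa+3/2}$, and $\bar{\boldsymbol y}\notin C^{\kappa'}$ for $\kappa'>\kappa$.*

As $\kappa\downarrow\frac12$, the three exponents tend to $4$, $2$ and $\frac12$.

We also recall that a pressure $\lambda$ on the boundary of the half-space causes the normal displacement $-G*\lambda$. The *kernel* $G$ of $\mathbb C$ is even, smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $-1$. For an isotropic body it is a positive multiple of $1/|x|$ (Boussinesq).

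## 3. The regularized problems and their feasibility

For $\gamma>0$ and $\hat\lambda\in L^2(\Gamma_c)$, let $(\boldsymbol y_\gamma,\lambda_\gamma)$ solve the first equation in (1) together with
$$\lambda_\gamma=\max(0,\hat\lambda+\gamma v_\gamma),\qquad v_\gamma:=\tau_N\boldsymbol y_\gamma-d .$$
We call $\boldsymbol y_\gamma$ *feasible* if $v_\gamma\le0$. As $\gamma\to\infty$, $\lambda_\gamma\to\bar\lambda$ weakly in $H^{-1/2}(\Gamma_c)$. This is [12, Theorem 1], whose proof uses only coercivity and continuity of $a$.

**Theorem 2.** *Assume (A), and let $\hat\lambda\ge0$ be constant.*

(a) *For every elasticity tensor, $\|\tau_N(\boldsymbol y_\gamma-\bar{\boldsymbol y})\|_{L^\infty(\Gamma_c)}=O(\gamma^{-1/2})$.*

(b) *If $n=3$ and $\mathbb C$ is isotropic, then $\max v_\gamma\le C/\gamma$ for large $\gamma$. Moreover, there is a number $\lambda^*$ such that, if $\hat\lambda>\lambda^*$, then $\boldsymbol y_\gamma$ is feasible for all large $\gamma$.*

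**Proof.** We begin with an energy estimate of the type given in [4]. Let $\boldsymbol e=\boldsymbol y_\gamma-\bar{\boldsymbol y}$. By (A), $\bar\lambda-\hat\lambda=\tau_N\boldsymbol z_0$ for some $\boldsymbol z_0\in\mathbf Y$. The function $v_\gamma-(\lambda_\gamma-\hat\lambda)/\gamma$ is nonpositive and vanishes where $\lambda_\gamma>0$. Therefore
$$a(\boldsymbol e,\boldsymbol e)\le-\gamma^{-1}(\lambda_\gamma-\bar\lambda,\lambda_\gamma-\hat\lambda)\le-\gamma^{-1}(\lambda_\gamma-\bar\lambda,\bar\lambda-\hat\lambda)=\gamma^{-1}a(\boldsymbol e,\boldsymbol z_0),$$
which gives
$$\|\boldsymbol e\|_{\mathbf Y}+\|\lambda_\gamma-\bar\lambda\|_{H^{-1/2}}\le C/\gamma .\tag{2}$$
So $\|\tau_N\boldsymbol e\|_{L^4}\le C/\gamma$, and $\lambda_\gamma\le\hat\lambda+\gamma|\tau_N\boldsymbol e|$ is bounded in $L^4$.

Subtracting half-space solutions and using local regularity for the traction problem, we obtain
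$$v_\gamma=\psi_\gamma-G*\lambda_\gamma,\qquad -u=\psi-G*\bar\lambda,$$
with smooth functions $\psi_\gamma\to\psi$ in $C^2(\overline{\Gamma_c})$. Convolution with $G$ maps $L^4(\Gamma_c)$ to $C^{1/2}$, so $\tau_N\boldsymbol e$ is bounded in $C^{1/2}$. If $h=\max|\tau_N\boldsymbol e|$, then $|\tau_N\boldsymbol e|\ge h/2$ on a set of area $ch^4$. Thus $h^8\le C\gamma^{-4}$, which is (a).

In case (b), convolution with $G$ is the inverse of $c_0(-\Delta)^{1/2}$ for some $c_0>0$. Extend $\psi$ smoothly to $\mathbb R^2$, equal to $-1$ near infinity, so that $\psi-G*\bar\lambda\le-c<0$ outside $\Gamma_c$. Extend $\psi_\gamma$ so that $\psi_\gamma\to\psi$ in $C^2(\mathbb R^2)$. The extended $v_\gamma$ converge uniformly. For large $\gamma$, a positive maximum of $v_\gamma$ is therefore attained in $\Gamma_c$, where $v_\gamma$ is $C^{1,1/2}$. At such a point $(-\Delta)^{1/2}v_\gamma\ge0$, so
$$\hat\lambda+\gamma\max v_\gamma\le c_0\|(-\Delta)^{1/2}\psi_\gamma\|_\infty\longrightarrow c_0\|(-\Delta)^{1/2}\psi\|_\infty=:\lambda^*.$$
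Both assertions follow. ∎

**Theorem 3.** *In the example of Theorem 1, every constant shift $\hat\lambda\ge0$ gives*
$$\max v_\gamma\ge c\,\gamma^{-(4\kappa-1)/(2\kappa+1)}\qquad\text{for all large }\gamma.$$
*Hence the exponent in Theorem 2(a) is optimal over all $n$ and $\mathbb C$. Moreover, no shift $\hat\lambda\in L^{2/(1-\kappa)}(\Gamma_c)$ makes $\boldsymbol y_\gamma$ feasible along a sequence $\gamma\to\infty$.*

**Proof.** The disc $B_\rho(0)$ has $\bar\lambda$-mass at least $c\rho^{1+\kappa}$, and a cutoff function at scale $\rho$ has $H^{1/2}$-norm $O(\rho^{1/2})$. By (2),
$$\int_{B_{2\rho}}\lambda_\gamma\ge c\rho^{1+\kappa}-C\rho^{1/2}/\gamma .$$
Taking $\rho$ to be a large multiple of $\gamma^{-2/(2\kappa+1)}$ gives $\hat\lambda+\gamma\max v_\gamma\ge c\rho^{\kappa-1}$, which is the first claim. Feasibility implies $\lambda_\gamma\le\max(0,\hat\lambda)$. This inequality would pass to $\bar\lambda$, contradicting Theorem 1. ∎

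## 4. Towards a singular solution

### 4.1. Reduction to the contact plane

Write $G(x)=g(\arg x)/|x|$ with a $\pi$-periodic *profile* $g$. For a direction $\phi$, let $\pi_\phi z=z\cdot(-\sin\phi,\cos\phi)$, and let $\mu^\phi$ be the image of a measure $\mu$ under $\pi_\phi$. Polar coordinates give
$$G*\mu(z)=\int_0^\pi g(\phi)\,\mu^\phi(\pi_\phi z)\,d\phi,\qquad \int G*\mu\,d\mu=\int_0^\pi g(\phi)\|\mu^\phi\|_{L^2}^2\,d\phi\tag{3}$$
for continuous densities of compact support. The second identity extends to signed measures of finite energy.

We call $G$ *admissible* if $G(x)=|x|^{-1}+\sum_{l=4}^nc_l(x\cdot B_lx)^{-1/2}$ with $c_l>0$ and symmetric positive definite $2\times2$ matrices $B_l$.

**Lemma 4.** (a) *Every admissible $G$ is the kernel of an elasticity tensor.*

(b) *Let profiles $g>1$ depend continuously in $C^1$ on a parameter in a compact set. Then they can be approximated in $C^1$, uniformly in the parameter, by admissible profiles that depend continuously on it.*

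**Proof.** (a) Put $\tilde y_3=y_3-\sum_{l>3}y_l$ and $\tilde y_l=y_l$ for $l\ne3$. Since $\partial_l=0$ for $l>3$, we have $\boldsymbol\epsilon(\tilde{\boldsymbol y})=P^\top\boldsymbol\epsilon(\boldsymbol y)P$ for an invertible matrix $P$. Define the quadratic form of $\mathbb C$ as the sum of

- the isotropic form with kernel $1/|x|$, applied to the upper left $3\times3$ block of $\boldsymbol\epsilon(\tilde{\boldsymbol y})$;
- the terms $A_l\nabla\tilde y_l\cdot\nabla\tilde y_l$ for $l>3$, where $A_l=\frac{\sqrt{\det B_l}}{2\pi c_l}\operatorname{diag}(B_l^{-1},1)$;
- the squared norm of the lower right block.

This form is positive definite, and the equations decouple. A pressure acts on each of $\tilde y_3,\dots,\tilde y_n$, whose sum is $y_3$. The $l$th scalar equation has Neumann kernel $c_l(x\cdot B_lx)^{-1/2}$.

(b) After normalization, $(\sin^2\phi+\eta^2\cos^2\phi)^{-1/2}$ is an approximate identity on $\mathbb R/\pi\mathbb Z$ as $\eta\to0$. Convolve $g-1$ with it and replace the integral by a Riemann sum. ∎

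**Proposition 5.** *Let $\kappa\in(\frac12,1)$. There are an admissible $G$, numbers $q\in(\frac52,3)$ and $L>0$, and a nonzero measure $\mu\ge0$ of finite energy supported in $\{0.9L\le|x|\le1.1L\}$, such that*
$$u(x)=\sum_{s\in\mathbb Z}q^{s\kappa}\int\big[G(q^{-s}x-y)-G(y)\big]\,d\mu(y)\tag{4}$$
*satisfies $u\ge0$ a.e., $\int u\,d\mu=0$, and $u>0$ on $\{|x|=3L/2\}$.*

The series converges because $0<\kappa<1$, and $u(qx)=q^\kappa u(x)$.

**Proof of Theorem 1.** After scaling, $\Gamma_c=B_{3L/2}(0)$. Let $\lambda_s$ be the image of $q^{s(1+\kappa)}\mu$ under $x\mapsto q^sx$; we call it *generation* $s$. Its energy norm is proportional to $q^{s(\kappa+1/2)}$, so $\bar\lambda=\sum_{s\le0}\lambda_s$ has finite energy. We have $u=G*\bar\lambda+d_0$ with $d_0$ smooth on $\overline{\Gamma_c}$. By scaling, $\int u\,d\bar\lambda=0$.

Let $\boldsymbol y^0$ be the half-space displacement caused by $\bar\lambda$. Choose $C_0$ with $d=d_0+C_0\ge0$, and add $C_0$ to the third component of $\boldsymbol y^0$. Multiply by a cutoff function that equals $1$ near $\overline{\Gamma_c}$ and $0$ near $\overline{\Gamma_d}$. The resulting field satisfies (1) with smooth $\boldsymbol f,\boldsymbol t$, because $\boldsymbol y^0$ is smooth away from $\operatorname{supp}\bar\lambda$.

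Condition (A) and the scaling laws hold by construction. All generations have the same $L^{2/(1-\kappa)}$-norm, so $\bar\lambda$ is not in this space near $0$. This excludes $\bar{\boldsymbol y}\in H^{\kappa+3/2}$, which would give $\bar\lambda\in H^\kappa\subset L^{2/(1-\kappa)}$. The scaling law for $u$ excludes $C^{\kappa'}$. ∎

We build $g$ from narrow peaks. Given a small $\varepsilon>0$, the *spike* with direction $\phi$, length $R$ and shape $0\le k\in C_c^\infty(\mathbb R)$ is the $\pi$-periodic profile
$$\phi'\mapsto (R/\varepsilon)\,k\big(R(\phi'-\phi)/\varepsilon\big).$$
Its integral $\int k$ is its *weight*. For fixed $\rho\neq0$ and bounded $z$, its kernel satisfies
$$\varepsilon G\big(\rho(\cos\phi,\sin\phi)+\varepsilon z\big)=\frac R{|\rho|}\,k\Big(\frac R\rho\,\pi_\phi z\Big)+O(\varepsilon).\tag{5}$$

The measure $\mu$ will live near finitely many *sites* $X_j$. In the local variable $z=(x-X_j)/\varepsilon$, its part $\mu_j$ near $X_j$ has a prescribed mass $M_j$ and lies in a prescribed *cell* $|z|\le\varrho_j$.

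### 4.2. The amplifier

The idea is as follows. Contact patches of size $\ell$ create quadratic potential wells at other sites. We choose these wells so that the patches in them are needles of length $\ell$ and much smaller width $w$. Rows of needles act from about $N\approx(\ell/w)^{3/2}$ directions on a further patch and confine it to a size of about $w$. In this step the curvature of the wells grows by a factor of about $N$, which corresponds to the exponent $\frac12$. Repeating the step gives an arbitrarily large gain. A lattice arrangement keeps the number of sites small in comparison.

*Parameters.* Fix $\alpha\in(\frac12,\kappa)$ and an even integer $J$ with $J(\alpha-\frac12)\ge40$. For large integers $T$ and $b$, put
$$r_h=b^{-h},\qquad N=b^{3J/2}.$$
Let $p\ge N^7$ be a power of $b$. Its exponent is fixed in Appendix B and depends only on $\alpha$ and $J$.

We write $b^{O(1)}$ for powers of $b$ whose exponent is **independent of $T$**. Constants $c,C>0$ may depend on $T$ but not on $b$. We choose $T$ first, then $b$, then the remaining parameters, and finally let $\varepsilon\to0$. The symbol $o(1)$ refers to this last limit.

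*The tree.* A *module of level* $h$ has one layer of sites called *collectors*. If $h<J$, it has nothing else and is a *leaf*. If $h\ge J$, it also has two layers of sites called *needles*, and its layers receive *links* from the collector layers of child modules:

- The collector layer receives two *wall links* from each level $l$ with $0\le l\le h-12$.
- Each needle layer receives two wall links from each level $l$ with $0\le l\le h-J$, and six *curvature links* from level $h-J$.

Every link has its own child. The *amplifier* is the finite tree generated by one root module of level $T$. Its shape does not depend on $b$.

*Positions.* Number the needle layers $1,\dots,n_0$ and put $Q=3^{n_0+2}$. The $j$th needle layer has *offset* $\zeta=3^j/Q$. The two needle layers of a module have *base slopes* $\theta=0$ and $\theta=Q$. Each needle layer has $N$ *classes*, and we number all classes in the tree by $\xi=1,2,\dots$. Set
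$$p_\xi=p+QN\xi,\qquad v_\xi=(p_\xi,\ \theta p_\xi+1).$$
Up to a translation of the whole module, its collectors and needles are at
$$(i,\iota)\qquad\text{and}\qquad(i,\iota)+(p+N^4+i'+\zeta)\,v_\xi,\qquad 1\le i,i'\le N,\quad\iota\in\mathbb Z.$$
We call $\iota$ the *height*. Varying $\iota$ gives a *column*, and varying $i'$ gives a *row*. A needle layer has $N^3$ columns. Put $\Delta=N^3p$.

Give the links the distinct slopes $2Q,3Q,\dots$. For each link, take a line of its slope through a site of height $0$ in the receiving layer. Translate the child so that its collector $(1,0)$ lies on this line, at a distance $R\ge b^{T+6}p\Delta$ from that site. We call $R$ the length of the link. Let $\Phi$ be the set of all link directions and all directions $v_\xi$. Then $|\Phi|\le CN$.

*Masses and cells.* In a module of level $h$, put $I_h=4^{T-h}p^2$, $w=r_h/b$ and, if $h\ge J$, $\ell=r_{h-J}$. We keep the following sites.

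| | heights | mass | cell radius |
|---|---|---|---|
| collectors | $\chi(\iota)>0$ | $\chi(\iota)\,r_h^{1+\alpha}/N$ | $r_h$ |
| needles | $-2I_h\le\iota\le2I_h$ | $m=b^{17}r_h^{1+\alpha}/N^2$ | $b^2\ell$ |

The *envelope* $\chi$ equals $1$ for $|\iota|\le\frac34I_h$, vanishes for $|\iota|\ge I_h$, and is linear in between. There is one exception: three of the six curvature children of each needle layer inherit the envelope of their parent module. All envelopes have Lipschitz constant at most $4p^{-2}$.

The number of sites is at most $CN^3p^2\le b^{O(1)}$. The choice of $J$ and $N$ gives the two basic inequalities
$$\frac{Nm}{w^3}\le b^{-20}\ell^{\alpha-2},\qquad\frac{N^3m}{\ell^3}\le b^{-20}\ell^{\alpha-2}.\tag{6}$$

**Lemma 6.** *For almost all link lengths the sites are distinct, and two of them lie on a line with direction in $\Phi$ only in the following cases.*

(i) *The direction is that of a link, and the sites belong to the same layer or to the two layers joined by this link. Before the heights are truncated, such a line contains exactly one site of each column of these layers, and the heights of these sites differ by at most $\Delta$.*

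(ii) *The direction is $v_\xi$, and both sites belong to the set formed by one row of class $\xi$ and its collector $(i,\iota)$.*

**Proof.** Changing a link length slides a subtree in the direction of that link. For almost all lengths, sites in different modules can therefore be aligned only if the modules are joined by a link, and only in its direction.

Along a link slope, the collectors of a module have intercepts in $\mathbb Z$, and a needle layer has intercepts in $\zeta+\mathbb Z$. Modulo $1$, the offsets are distinct and nonzero, and none is plus or minus another or a difference of two others. This gives (i). The bound on heights holds because the sites of height $0$ in a layer form a set of diameter at most $CN^2p$.

Suppose two sites of one module are aligned along $v_\eta$. Since $v_\eta$ is a primitive integer vector, their values of $Qx_1$ agree modulo $p_\eta$. The residue is $Qi$ for a collector, and
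$$Q\big\{i+QN(\xi-\eta)(N^4-QN\eta+i'+\zeta)\big\}$$
for a needle. These integers have modulus less than $p/2$, so they must be equal. The expression in braces determines $i$, by reduction modulo $N$. It then determines $\xi-\eta$, because the product of the last two factors is $(\xi-\eta)N^4+O(N^3)$. If $\xi\ne\eta$, it also determines $i'$. This gives (ii) and the distinctness of the sites. ∎

*Spikes.* Fix three even smooth functions:

- $0\le\omega\le1$, with $\omega=1$ on $[-1,1]$ and support in $[-2,2]$;
- $|\omega_1|\le1$, with support in $[-1,1]$, integral zero, and $\omega_1(t)=t^2$ near $0$;
- $\omega_2$ bounded, nondecreasing on $[0,\infty)$, with $\omega_2(t)=t^2$ on $[-4,4]$.

Each direction in $\Phi$ carries one spike. Its length is the link length, or $p|v_\xi|$ for the direction $v_\xi$. Its shape is
$$k(t)=\begin{cases}(b^4r_l)^{-1}\big[\omega\big(\tfrac t{b^4r_l}\big)-\omega\big(\tfrac t{br_l}\big)\big]&\text{for a wall link from level }l,\\[2pt] (b^5\ell)^{-1}(\omega+\vartheta\omega_1)\big(\tfrac t{b^5\ell}\big)&\text{for a curvature link},\\[2pt] (b^{15}r_h)^{-1}\,\omega\big(\tfrac t{b^{15}r_h}\big)\,\omega_2\big(\tfrac t{r_h}\big)&\text{for a class in a module of level }h.\end{cases}$$
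For a curvature link, $\ell$ belongs to the receiving layer. The coefficients $\vartheta\in[-1,1]$ are chosen in Appendix B. All weights lie in $[c,C]$ and do not depend on these coefficients.

We also use the auxiliary profile and norm
$$g^0=1+\sum_{\phi\in\Phi}\varepsilon^{-1/2}\omega\big((\cdot-\phi)/\sqrt\varepsilon\big),\qquad\|e\|_0^2=\int_0^\pi g^0(\phi)\|e^\phi\|_{L^2}^2\,d\phi .$$
Since $\varepsilon g^0\to0$ uniformly, $g^0$ does not couple distinct sites in the limit.

### 4.3. Coupling the generations

Take three translates of the amplifier, and denote the collectors $(1,0)$ of their roots by $E_1,E_2,E_3$. These *emitters* have cell radius $r=b^{-T}$ and mass $M_E=r^{1+\alpha}/N$. Add three single sites $F_1,F_2,F_3$ with cell radius $1$ and mass $1/N$, which we count as leaves of level $0$.

Place these six points close to the circle $|x|=L$, at angles close to $0,\frac\pi3,\frac{2\pi}3$ and $\frac\pi6,\frac\pi2,\frac{5\pi}6$. Here $L$ is much larger than the diameter of the amplifier. To each site $X_j$ assign two emitters outside its own copy of the amplifier. Let $\mathcal X=\{0\}\cup\{q^sX_j:s\in\mathbb Z,\ j\text{ a site}\}$.

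**Lemma 7.** *Consider the directions of the vectors $X_i-q^{-s}X_j$, where $0\le s\le\infty$ and $i\ne j$ if $s=0$. For almost all choices of the six points and of $q\in(\frac52,3)$, they form a closed set, and the following hold.*

(a) *The radial directions ($s=\infty$) of different sites are different. A direction in $\Phi$ occurs only for $s=0$ and two sites in one copy of the amplifier.*

(b) *There is $c_*>0$ with the following property. If $E$ is assigned to $X_j$ and $1\le s<\infty$, the direction of $E-q^{-s}X_j$ has distance at least $c_*q^{-s}$ from the direction of every other triple $(i,j',s')$.*

(c) *If $x\in\mathcal X+\mathbb RF_a$ for $a=1,2,3$, then $x\in\mathcal X$.*

The proof is in Appendix A.

*Control spikes.* Define $s_0$ by $1\le q^{s_0}r<q$. Put $D=b^{2J+5}$ and $A=bD$. Let $H_j=b^{2J}$ for sites in leaves, and $H_j=0$ otherwise. The controls are numbers $\beta_j\in[0,A]$, one for each site, and vectors $|\sigma_E|\le r$, one for each emitter. Set
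$$f_{j,s_0}(t)=(\beta_j+H_jt^2)\,\omega(t/b^4)+(A-\beta_j)\,\omega(t/b^4-5),$$
$$f_{j,s}(t)=A\big[\omega(t/b^4)-\omega(t/(2b^2))\big]\qquad(s>s_0).$$

Let $S$ be the largest integer with $q^{-S}\ge\Lambda\varepsilon$, where $\Lambda$ is fixed below. For each site $X_j$, each emitter $E$ assigned to it and each $s_0\le s\le S$, take the spike with the direction $\phi$ and the length of $q^{-s}X_j-E$, and with shape
$$k(t)=M_E^{-1}q^{-s\kappa}f_{j,s}\big(q^{s_0}(t+\pi_\phi\sigma_E)\big).$$
By (5), the emitter in the $s$th term of (4) then contributes
$$\frac1{M_E}\int f_{j,s}\Big(\pi_\phi\big(q^{s_0-s}z-q^{s_0}(z'-\sigma_E)\big)\Big)\,d\mu_E(z')+O(\varepsilon)\tag{7}$$
to $\varepsilon u(X_j+\varepsilon z)$. The error is uniform in $s$ and in $|z|\le b^3q^{s-s_0}$. Note that $|q^{s_0}(z'-\sigma_E)|\le6$.

By Lemma 7(b), we can fix $\Lambda$ so large that each control spike vanishes in the directions of all points of the cells, and couples no other pair among the neighborhoods $|z|\le b^3$ and their dilates.

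The weights of the control spikes do not depend on the controls, and their sum is at most
$$b^{O(1)}M_E^{-1}q^{-s_0(1+\kappa)}\le b^{O(1)}r^{\kappa-\alpha}.\tag{8}$$
Since $r=b^{-T}$, we can choose $T$ so that this quantity, and the two quantities of the same form in Section 5, are at most $\frac14$. This is the purpose of the amplifier.

*Depth spikes.* Let $\delta=\varepsilon^{3/4}$, and let $\varepsilon\to0$ through values for which $\delta$ is an integer power of $q$. For $a=1,2,3$, take the spike with the direction $\phi_a$ and the length of $-F_a$, and with shape
$$k(t)=N\delta^\kappa f^a(\varepsilon t/\delta),\qquad f^a(t)=D\,\omega(t/L)+f_+^a(t).$$
Here $f^a_+\ge0$ is smooth, with compact support disjoint from the closed set $\pi_{\phi_a}\mathcal X$. The weights are $O(\delta^{1+\kappa}/\varepsilon)=o(1)$. Define
$$W(x)=\sum_{a=1}^3\sum_{i\in\mathbb Z}q^{i\kappa}\big[f^a(q^{-i}\pi_{\phi_a}x)-f^a(0)\big].$$

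On the annulus $\mathcal A=\{L/2\le|x|\le2L\}$, the depth spikes contribute at least $W(x)-o(1)$ to $\varepsilon u(x)$. For $x=X_j+\varepsilon z$ with $|z|\le b^3$, they contribute $W(X_j)+o(1)$, apart from the action of $\mu_j$ on itself.

To see this, write $q^s\delta=q^i$ in (4). For fixed $i$, only the sites $F_a$ are seen, by Lemma 7(a), and the term converges uniformly to the $i$th term of $W$. For large positive $i$, the term is $O(q^{i(\kappa-1)})$ by the mean value theorem. For negative $i$, the subtracted part is $O(q^{i\kappa})$. The other part is nonnegative, and near a site it is $O(q^{i\kappa})$ apart from the self-interaction.

The summands $D\omega(t/L)$ contribute a value in $[-CD,-cD]$ to $W$ on $\mathcal A$. The $f_+^a$ contribute a nonnegative amount that vanishes at the sites. Put $\delta_0=b^3q^{-s_0-1}/\Lambda$. By Lemma 7(c) and compactness, we can choose the $f^a_+$ so that
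$$W\ge1\quad\text{at all points of }\mathcal A\text{ at distance at least }\delta_0\text{ from the sites}.\tag{9}$$

Finally, let $g$ be an admissible profile within $\varepsilon$, in the $C^1$-norm, of
$$1+g^0+\text{the sum of all spikes}.$$
By Lemma 4, we may take $g$ continuous in the controls. Then $g\ge g^0$. As $\varepsilon\to0$, the measure $g\,d\phi$ converges weakly to a measure $\mathfrak g$ of mass at most $CN$. This limit depends neither on the controls nor on the coefficients $\vartheta$.

## 5. Proof of Proposition 5

### 5.1. A fixed point

Fix $\varepsilon$. Take controls $(\beta,\sigma)$ and a measure $\mu\ge0$ with the prescribed masses on the prescribed cells, and define $u$ by (4). The function $u-G*\mu$ is continuous on the cells. It depends continuously in the maximum norm on $(\beta,\sigma,\mu)$, where measures carry the weak-$*$ topology.

Let $\mu'$ minimize
$$\tfrac12\int G*\mu'\,d\mu'+\int(u-G*\mu)\,d\mu'$$
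under the same constraints. By (3), the minimizer is unique and depends continuously, in the energy norm, on $(\beta,\sigma,\mu)$. Let $c_j$ be the $\mu'_j$-average of $\varepsilon(G*\mu'+u-G*\mu)$. Replace $\mu$ by $\mu'$, replace $\sigma_E$ by the barycenter of $\mu_E$, and replace $\beta_j$ by the projection of $\beta_j-c_j$ onto $[0,A]$.

This is a continuous self-map of a compact convex set. By the Schauder–Tychonoff theorem it has a fixed point, which we use from now on. There, $\sigma_E$ is the barycenter of $\mu_E$, and
$$\int\varepsilon u(X_j+\varepsilon z)\,d\nu(z)\ \ge\ \int\varepsilon u(X_j+\varepsilon z)\,d\mu_j(z)=c_jM_j\tag{10}$$
for every measure $\nu\ge0$ of finite energy and mass $M_j$ on the $j$th cell. It remains to show, for small $\varepsilon$, that all $c_j$ vanish and that $u>0$ on $\mathcal A$ outside the cells.

By Lemma 7, (5) and (7), we have for $|z|\le b^3$
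$$\varepsilon u(X_j+\varepsilon z)=U_j(z)+2\beta_j-D_j+o(1),\qquad cD\le D_j\le CD,\tag{11}$$
where $D_j$ is constant and
$$U_j=G*\mu_j+\sum_{i\ne j}K_{ji}*\mu_i+H_j\,\mathfrak p_j+V_j .$$
Here $K_{ji}$ is the leading term of (5) for the pairs in Lemma 6, and zero otherwise. The quadratic form $\mathfrak p_j$ is the sum of the two squares $(\pi_\phi z)^2$ from (7) with $s=s_0$, so $c|z|^2\le\mathfrak p_j\le2|z|^2$. There is no linear term, because $\sigma_E$ is the barycenter. The variance terms, at most $72H_j$, are included in $D_j$.

The term $V_j$ is present only at the emitters. It is the action of the smaller generations through the control spikes, and
$$0\le V_E\le b^{O(1)}r^{2\kappa-\alpha}\le r^\alpha .$$
On the cell of $E$ only $s=s_0$ contributes:
$$V_E(z')=\frac{q^{-s_0(1+2\kappa)}}{M_E}\sum_j\int\Big[\beta_j+H_j\big(\pi_{\phi}(z-q^{s_0}(z'-\sigma_E))\big)^2\Big]d\mu_j(z).\tag{12}$$
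The sum runs over the sites to which $E$ is assigned, and $\phi$ depends on $j$. All terms of $U_j$ are nonnegative.

For families $e=(e_j)$ and $e'=(e_j')$ of signed measures on the cells, put
$$B_{jj}(e,e')=\int G*e_j\,de_j',\qquad B_{ji}(e,e')=\int K_{ji}*e_i\,de'_j,\qquad B=\sum_{i,j}B_{ji}.$$
If the total variations are bounded, $B(e,e)$ equals $\varepsilon$ times the energy of the combined measure, up to $o(1)$. From $g\ge g^0$ and (3) we get
$$B(e,e)\ge\sum_j\|e_j\|_0^2-o(1).\tag{13}$$

### 5.2. Shape of the contact patches

**Lemma 8.** *All first moments $\mathsf m_j=\int z\,d\mu_j$ tend to zero as $\varepsilon\to0$.*

**Proof.** Let $\check\mu_j$ be the image of $\mu_j$ under $z\mapsto-z$. Put $e=\mu-\check\mu$ and $Z^2=\sum\|e_j\|_0^2$. The functions $G$, $K_{ji}$ and $\mathfrak p_j$ are even, so $B(e,e)=2B(\mu,e)$. Test (10) with $\check\mu_j$ and use (13). Since $V_E$ is a quadratic polynomial on its cell, this gives
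$$Z^2\le4\sum_E|\nabla V_E(0)|\,|\mathsf m_E|+o(1).$$
Because $g^0\ge1$, we have $|\mathsf m_j|\le C\varrho_j^{3/2}Z$. In particular $|\sigma_E|\le CNr^{1/2-\alpha}Z$. By (12),
$$|\nabla V_E(0)|\le b^{O(1)}r^{2\kappa-\alpha}\big(r^{-1}\max_j|\mathsf m_j|+r^{-2}|\sigma_E|\big).$$
Hence $Z^2\le b^{O(1)}r^{2(\kappa-\alpha)}Z^2+o(1)$, and $Z\to0$ by the choice of $T$. ∎

We write $\pi_\xi$ for the projection associated with the direction $v_\xi$.

**Lemma 9.** *The coefficients $\vartheta$ can be chosen so that, for small $\varepsilon$, every needle $j$ of class $\xi$ with height $|\iota_j|\le I_h$ satisfies*
$$\mu_j\{|\pi_\xi z|>3w\}\le b^{-2}m .$$

The proof is in Appendix B.

**Lemma 10.** *Let $\overline U_j$ be the $\mu_j$-average of $U_j$. For small $\varepsilon$, we have $0\le\overline U_j\le Cb^{2J}$. Moreover, on $\varrho_j\le|z|\le b^3$, the function $U_j-\overline U_j$ has a positive lower bound that is independent of $\varepsilon$.*

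**Proof.** By (10), $\overline U_j\le\int U_j\,d\nu+o(1)$ for every probability measure $\nu$ of finite energy on the cell. We use Hertz measures. These are the linear images of the density $\frac3{2\pi}(1-|z|^2)_+^{1/2}$. If the supporting ellipse projects under $\pi_\phi$ onto $[-\ell_\phi,\ell_\phi]$, then
$$\nu^\phi(t)=\tfrac34\,\ell_\phi^{-3}\,(\ell_\phi^2-t^2)_+ .\tag{14}$$
Thus an aligned site $i$ contributes at most $CM_i/\ell_\phi$ to $\int U_j\,d\nu$. The site $j$ itself contributes at most $CNM_j/\min_\phi\ell_\phi$.

We also need a lower bound for the walls. A wall link from level $l$ has total source mass $r_l^{1+\alpha}$ on the line through any receiving site. Of two such links, one has $|\pi_\phi z|\ge c|z|$. So the pair contributes at least
$$\tfrac12b^{-4}r_l^\alpha\qquad\text{for }b^2r_l\le|z|\le b^3r_l.\tag{15}$$

*Needles.* Use the ellipse with semi-axis $\ell$ along the base slope and semi-axis $w$ across it. Then $\ell_\phi\ge c\ell$ for all link directions. The walls vanish on this ellipse, and the curvature links contribute at most $Cb^{-5}\ell^\alpha$. All other terms contribute at most $C(Nm/w+N^3m/\ell)$. By (6), $\overline U_j\le Cb^{-5}\ell^\alpha$. By (15), $U_j\ge\frac12b^{-4}\ell^\alpha$ on $b^2\ell\le|z|\le b^3$.

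*Collectors.* Use the disc of radius $w$, on which the incoming walls vanish. By (6), the sites aligned with $j$ in its own layer and in the parent module have total mass at most $Cr_h^{1+\alpha}$. Together with $\mu_j$ and $V_j$, they contribute at most $Cbr_h^\alpha$.

If $h\ge J$, there are also $N^2$ aligned needles in each of the two needle layers. We have
$$N^2m/(b^{15}r_h)=b^2r_h^\alpha .$$
By Lemma 9, these needles contribute at most $Cr_h^\alpha$ on the disc. So $\overline U_j\le Cbr_h^\alpha$. If $r_h\le|z|\le b^{14}r_h$, then $|\pi_\xi z|\ge cr_h$ for all classes of one of the two layers. Lemma 9 then gives $U_j(z)\ge cb^2r_h^\alpha$. By (15) and $12\alpha>6$, the same bound holds for $b^{14}r_h\le|z|\le b^3$.

In a leaf, $\overline U_j\le Cb+Cb^{-2}H_jr_h^2$. Outside the cell, $U_j\ge cH_jr_h^2$, and $H_jr_h^2\ge b^2$.

In each case the assertion follows for large $b$. ∎

### 5.3. Conclusion

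By (11), $c_j=\overline U_j+2\beta_j-D_j+o(1)$. If $c_j>0$, the fixed point equation forces $\beta_j=0$, and then Lemma 10 gives $c_j<0$. If $c_j<0$, it forces $\beta_j=A$, and then $c_j\ge2A-CD>0$. Hence $c_j=0$. By (10), $u\ge0$ a.e. on the cells and $\int u\,d\mu=0$.

By (11) and Lemma 10, $u>0$ for $\varrho_j\le|z|\le b^3$.

Consider the rest of $\mathcal A$. The amplifier spikes, the control spikes and the peaks of $g^0$ vanish in the directions of $\operatorname{supp}\mu$, so they contribute nonnegative terms to (4). The constant part of $g$ and the approximation error together contribute at least $-O(\varepsilon)$ to $\varepsilon u$. Therefore
$$\varepsilon u\ \ge\ W+\text{(contribution of the control spikes)}-o(1).$$
At distance at least $\delta_0$ from the sites, this is positive by (9).

If $b^3\varepsilon\le|x-X_j|\le\delta_0$, choose $s\in(s_0,S]$ with $b^3/q\le q^{s_0-s}|z|\le b^3$. For one of the two assigned emitters, (7) then equals $A+O(\varepsilon)$. Hence $\varepsilon u\ge A-CD-o(1)>0$.

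The dilates of $\mathcal A$ by powers of $q$ cover $\mathbb R^2\setminus\{0\}$. This proves Proposition 5, and with it Theorem 1. ∎

## Appendix A. Proof of Lemma 7

Each site has the form $X_j=Z_j+Y_j$, where $Z_j$ is one of the six free points and $Y_j$ is fixed. Each coincidence to be excluded is a polynomial equation in the free points and $q^{\pm1}$, and there are countably many of them. It suffices to determine which of these equations are identities.

The vectors $X_i-q^{-s}X_j$ are affine functions of the free points with scalar coefficients, and none vanishes identically. Such a vector is constant only if $s=0$ and $Z_i=Z_j$. If it is not constant, another such vector is identically parallel to it only if the two are proportional as affine functions. This gives (a). The directions accumulate only at radial directions, so they form a closed set.

For (b), suppose $X_i-q^{-s'}X_{j'}$ is proportional to $E-q^{-s}X_j$, where $Z_j\ne E$. Then $Z_i=E$, $Z_{j'}=Z_j$, $s'=s$ and $Y_i=q^{-s}(Y_{j'}-Y_j)$. For almost all $q$ this forces $X_i=E$ and $j'=j$. So each of the directions in (b) is isolated and belongs to only one triple.

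As $s\to\infty$, the angle between $E$ and $E-q^{-s}X_j$ is
$$-q^{-s}|E|^{-2}\,E\wedge X_j+O(q^{-2s}).$$
For almost all parameters, $E\wedge X_j$ differs from $0$ and from every $q^iE\wedge X_{j'}$ with $(j',i)\ne(j,0)$. These numbers accumulate only at $0$. Together with (a), this gives the uniform bound in (b).

For (c), let $x\in z_a+\mathbb RF_a$ with $z_a\in\mathcal X$. If $z_a$ is a dilate of $F_a$, replace it by $0$. Concurrency of the three lines means
$$(z_1\wedge F_1)(F_2\wedge F_3)+(z_2\wedge F_2)(F_3\wedge F_1)+(z_3\wedge F_3)(F_1\wedge F_2)=0 .$$
Write $z_a=z_a^0+\sum_{a'\ne a}c_{aa'}F_{a'}$, where $z^0_a$ does not depend on the $F$'s and at most one summand is nonzero. If the equation is an identity in $F_1,F_2,F_3$, its multihomogeneous parts vanish separately. This gives $z_1^0=z_2^0=z_3^0$, $c_{13}=c_{23}$, $c_{12}=c_{32}$ and $c_{21}=c_{31}$. In every case two of the $z_a$ coincide, and $x$ equals this point. ∎

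## Appendix B. Proof of Lemma 9

Fix a needle layer. In this appendix, the exponents in $b^{O(1)}$ are also independent of $p$. Let $\nu$ be the Hertz measure of mass $m$ on the ellipse $\mathcal E$ with semi-axis $\ell$ along the base slope and semi-axis $w$ across it. Let $U_j^*$ be obtained from $U_j$ by replacing every $\mu_i$ of this layer by $\nu$.

*Step 1: $\nu$ is an approximate equilibrium.* We claim that the coefficients $\vartheta$ can be chosen so that, on the cell,
$$U_j^*(z)=\text{const}+P_j(z)+\sum_{\phi\in\Phi}\mathcal R_{j\phi}(\pi_\phi z)+o(1),\qquad|\mathcal R_{j\phi}|\le b^{O(1)}\eta_j\,m/\ell .\tag{B.1}$$
Here $P_j\ge0$ vanishes on $\mathcal E$, and the remainders $\mathcal R_{j\phi}$ are continuous and independent of $\varepsilon$. We set $\eta_j=1/p$ if $|\iota_j|\le2I_h-\Delta$, and $\eta_j=1$ otherwise. Let $j$ have class $\xi$.

(i) By (3), the self-interaction is $\int\nu^\phi(\pi_\phi z)\,d\mathfrak g(\phi)+o(1)$.

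(ii) By Lemma 6, $j$ is aligned with $N^3-1$ needles of its layer along each link direction, and with $N-1$ along $v_\xi$. Sites can be missing only if $\eta_j=1$, and we put the missing terms into the remainder. Each aligned needle contributes the convolution of $\nu^\phi$ with a kernel of mass $\int k$ and width at most $b^{O(1)}\ell/p$. Since $\nu^\phi$ has Lipschitz constant at most $Cm/w^2$, this equals $(\int k)\,\nu^\phi$ up to a remainder.

Now insert (14) and use
$$(\ell_\phi^2-t^2)_+=\ell_\phi^2-t^2+(t^2-\ell_\phi^2)_+ .$$
The terms in (i) and (ii) become a constant, a quadratic form, and a nonnegative function vanishing on $\mathcal E$. This last function is at least $cNmw^{-3}(\pi_\xi z)^2$ where $|\pi_\xi z|\ge2r_h$.

(iii) The collector of the row has mass $M=\chi(\iota_j)r_h^{1+\alpha}/N$, possibly zero. By Lemma 8, for $|\pi_\xi z|\le2r_h$ it contributes
$$\text{const}+Mb^{-15}r_h^{-3}\big(1+O(N^4/p)\big)(\pi_\xi z)^2+o(1).$$
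Elsewhere its contribution is nonnegative, so it falls short of this polynomial by at most $CMb^{-15}r_h^{-3}(\pi_\xi z)^2$. The nonnegative function from (ii) covers this deficit, and we include both in $P_j$.

(iv) The walls are nonnegative and vanish on $\mathcal E$. They go into $P_j$.

(v) By Lemma 8, a curvature link contributes
$$\text{const}+\vartheta\,b^{-15}\ell^{\alpha-2}\chi'\,(\pi_\phi z)^2+o(1)$$
on the whole cell, up to a remainder. Here $\chi'=1$ for three of the links and $\chi'=\chi(\iota_j)$ for the other three. The remainder accounts for the variation of the distances and of the envelope along a line, which is $O(N^3/p)$.

The direction $v_\xi$ is within $1/p$ of the base direction. The three squares $(\pi_\phi z)^2$ of any three link directions span the quadratic forms. We may therefore replace $v_\xi$ by the base direction in the quadratic forms from (ii) and (iii), at the cost of a remainder. The quadratic forms from (i)–(iii) then add up to
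$$\mathfrak q_1+\chi(\iota_j)\,\mathfrak q_2,$$
where $\mathfrak q_1$ and $\mathfrak q_2$ do not depend on $j$, on the controls or on any $\vartheta$. By (6), their coefficients are at most $Cb^{-20}\ell^{\alpha-2}$. The two triples of links in (v) cancel them with $|\vartheta|\le Cb^{-5}\le1$. This proves (B.1).

*Step 2: a weighted energy estimate.* Put $e_j=\mu_j-\nu$ in this layer and $e_j=0$ elsewhere. Let $\phi\in\Phi$. Replacing $\pi_\phi$ by $\pi_{\phi'}$ with $|\phi'-\phi|\le\sqrt\varepsilon$ changes the integral of a fixed continuous function by $o(1)$. Averaging over such $\phi'$, and applying the Cauchy–Schwarz and Young inequalities, gives
$$\Big|\int\mathcal R(\pi_\phi z)\,de_j\Big|\le\|\mathcal R\|_{L^2(-\varrho_j,\varrho_j)}\|e_j\|_0+o(1),\qquad|B_{ji}(e,e)|\le C\|e_i\|_0\|e_j\|_0+o(1)\quad(i\ne j).\tag{B.2}$$
Test (10) with $\nu$. Since $e_j$ has mass zero and $\int P_j\,de_j\ge0$, (B.1) and (B.2) yield
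$$\sum_iB_{ji}(e,e)\le b^{O(1)}\eta_j\,m\,\ell^{-1/2}\|e_j\|_0+o(1).\tag{B.3}$$

We localize with exponential weights, in the manner of Combes and Thomas [5]. Fix $|\iota_0|\le I_h$ and put $\mathsf w_j=\exp\big(-|\iota_j-\iota_0|/(N^2\Delta)\big)$. By symmetry of $B$,
$$\sum_{i,j}\mathsf w_j^2B_{ji}(e,e)=B(\mathsf we,\mathsf we)+\tfrac12\sum_{i\ne j}(\mathsf w_i-\mathsf w_j)^2B_{ji}(e,e).$$
Each site is aligned with at most $CN^3$ others, and for these $(\mathsf w_i-\mathsf w_j)^2\le CN^{-4}\mathsf w_i\mathsf w_j$. By (B.2), the last sum has modulus at most $CN^{-1}\sum\mathsf w_j^2\|e_j\|_0^2+o(1)$. From (13) and (B.3) we obtain
$$\sum_j\mathsf w_j^2\|e_j\|_0^2\le b^{O(1)}\frac{m^2}\ell\sum_j\mathsf w_j^2\eta_j^2+o(1).$$
The sites with $\eta_j=1$ have $|\iota_j-\iota_0|\ge p^2/2$. Hence
$$\sum_j\mathsf w_j^2\eta_j^2\le CN^3\big(N^2\Delta\,p^{-2}+\Delta\,e^{-p/N^5}\big)\le b^{O(1)}/p .$$

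*Step 3: conclusion.* Let $j$ have height $\iota_0$. Apply (B.2) in the direction $v_\xi$, with a continuous $0\le\mathcal R\le1$ that vanishes on $[-2w,2w]$ and equals $1$ outside $[-3w,3w]$. Then $\mathcal R(\pi_\xi z)=0$ on $\mathcal E$, so
$$\mu_j\{|\pi_\xi z|>3w\}\le b^{O(1)}p^{-1/2}m+o(1).$$
The exponent in $b^{O(1)}$ depends only on $\alpha$ and $J$. Taking for $p$ a sufficiently high power of $b$, with exponent independent of $T$, proves the lemma. ∎
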